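\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\let\mb\mathbf
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\I}{\mathtt{I}}
\newcommand{\Pa}{\mathtt{pa}}
\newcommand{\pen}{\mathtt{pen}}
\newcommand{\mi}{\mathtt{mi}}
\newcommand{\score}{\mathtt{score}}
\newcommand{\PS}{\mathfrak{S}}
\newcommand{\MEC}{\mathbb{MEC}}
\newcommand{\CMC}{\mathbb{CMC}}
\newcommand{\CFC}{\mathbb{CFC}}
\newcommand{\Pm}{\mathbb{PM}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{fact}[definition]{Fact}

\title{Penalty Razors: Every Pearl-Minimal DAG\\ Is the Global Optimum of Some Scoring Criterion}
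\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When faithfulness fails, counting edges and counting parameters can select different causal DAGs. We ask which DAGs can be selected by any penalty that is decomposable, is constant on Markov equivalence classes, and increases with every added edge. For every distribution of finite multiinformation, the answer is exactly the Pearl-minimal DAGs: each is the unique optimum of some such penalty, up to Markov equivalence. The penalty is explicit. In general it must use negative weights, must weight sets of $\Omega(\sqrt m)$ of the $m$ variables, and must depend on the distribution. For multinomial or Gaussian data, we also construct from each DAG a single decomposable, score-equivalent, locally consistent criterion that converges to its class whenever the DAG is Pearl-minimal.
\end{abstract}

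\section{Introduction}
\label{sec:intro}

Many directed acyclic graphs (DAGs) are Markovian to the same distribution, so causal discovery needs a principle for discarding some of them. \citet{Lam} calls such principles \textit{causal razors} and arranges thirteen of them by logical strength. One of the weakest is \textit{Pearl-minimality}, or \textit{P-minimality} \citep{Pearl}. It discards a DAG when another Markovian DAG entails a proper superset of its conditional independencies (CIs).

Two razors lie immediately above P-minimality in Lam's hierarchy. \textit{Frugality} keeps the Markovian DAGs with the fewest edges \citep{RU,Forster}, and \textit{parameter minimality} keeps those with the fewest parameters. Lam constructs a multinomial distribution for which the first chooses a DAG with 5 edges and 37 parameters, while the second chooses one with 6 edges and 35 parameters. The user of a score-based algorithm therefore faces a dilemma that no amount of data resolves.

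The two counts have three properties in common. Each is a sum of terms involving one vertex and its parents, each treats Markov equivalent DAGs alike, and each increases when an edge is added. Many other penalties have these properties. This raises the question of the present work: \textit{as the penalty varies, which DAGs can win?}

It is easy to see that every winner is P-minimal. The converse is doubtful at first sight. P-minimality is a form of Pareto optimality within a finite set, whereas a penalty is a linear objective. A Pareto optimal point is selected by no increasing linear objective if an \textit{average} of its rivals dominates it. If this happened for DAGs, then all such penalties would share a razor strictly stronger than Pearl's.

We prove that it never happens. In the spirit of the complete class theorems of \citet{Wald}, the P-minimal DAGs are exactly the DAGs selected by some penalty. The proof rests on a purely graphical theorem: every DAG can be made the unique minimizer of a penalty over \textit{all} DAGs, up to equivalence, while each edge addition keeps a positive cost unless minimality itself forces that cost to be negative.

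The closest earlier results hold the score fixed and concern local optima. \citet{CM} show that, under the composition property, greedy equivalence search ends at a P-minimal (in their terms, \textit{inclusion-optimal}) DAG. Under the same property, \citet{NKP} show that a randomized search reaches each P-minimal DAG with positive probability. They also note that the P-minimal classes can be exponentially many. We vary the score, obtain global optima, and do not assume composition. \citet{LZ} and \citet{TSS} argue that a learner should respect P-minimality, but their learners need not optimize a decomposable score. Our linear formulation is borrowed from the theory of imsets \citep{Studeny,HLS,CHS}. In that theory, \citet{SVH} prove that every equivalence class is the unique optimum of some linear objective. Their statement does not require added edges to be costly, and that requirement is the difficulty here.

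\textbf{Section \ref{sec:basic}} fixes notation, and \textbf{Section \ref{sec:razors}} defines the razors induced by penalties. \textbf{Section \ref{sec:hier}} states the characterization and shows by three examples that the family of penalties cannot be narrowed in the obvious ways. \textbf{Section \ref{sec:alg}} turns to criteria computed from samples, and \textbf{Section \ref{sec:discuss}} lists open questions. The longer proofs and the constructions are in the \textbf{Appendix}.

\section{Basic Terminologies}
\label{sec:basic}

We follow the notation of \citet{Lam}. All DAGs have vertex set $\mb v=\{1,\dots,m\}$, and $\Prob$ is a joint distribution of $X_1,\dots,X_m$. The parents of $i$ in $\G$ form the set $\Pa(i,\G)$. We write $\I(\G)$ for the CIs that $\G$ entails by d-separation, $\I(\Prob)$ for the CIs that hold in $\Prob$, and $\MEC(\G)$ for the Markov equivalence class (MEC) of $\G$. The \textit{Markovian}, \textit{faithful} and \textit{P-minimal} DAGs are, respectively,
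\begin{align*}
\CMC(\Prob)&=\{\G:\I(\G)\subseteq\I(\Prob)\},\qquad \CFC(\Prob)=\{\G:\I(\G)=\I(\Prob)\},\\
\Pm(\Prob)&=\{\G\in\CMC(\Prob):\text{no }\Hh\in\CMC(\Prob)\text{ has }\I(\G)\subsetneq\I(\Hh)\}.
\end{align*}

A nonempty $\mb s\subseteq\mb v$ is a \textit{parameterizing set} of $\G$ if some $i\in\mb s$ satisfies $\mb s\setminus\{i\}\subseteq\Pa(i,\G)$. This $i$ is unique, and we call it the \textit{head} of $\mb s$ in $\G$. Let $\PS(\G)$ be the class of parameterizing sets. If $\mb s\in\PS(\G)$, then every subset of $\mb s$ containing its head is in $\PS(\G)$. Moreover, $\PS(\G)=\PS(\Hh)$ if and only if $\Hh\in\MEC(\G)$ \citep{HLS}.

A \textit{triple} $t=\la i,j\mid\mb k\ra$ consists of an unordered pair of distinct vertices and a set $\mb k$ containing neither. It \textit{holds} in $\Prob$ if $X_i$ and $X_j$ are independent given $\mb X_{\mb k}$. Its \textit{interval} is
\[
[t]=\{\mb s:\{i,j\}\subseteq\mb s\subseteq\{i,j\}\cup\mb k\}.
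\]
The \textit{triple of an edge} $i\to j$ in $\G$ is $\la i,j\mid\Pa(j,\G)\setminus\{i\}\ra$. Deleting an edge with triple $t$ removes exactly the sets in $[t]$ from $\PS(\G)$. A triple is \textit{critical} for $\G$ if it is the triple of an edge in some member of $\MEC(\G)$.

An edge $i\to j$ is \textit{covered} if $\Pa(j,\G)=\Pa(i,\G)\cup\{i\}$. Two DAGs are Markov equivalent exactly when they are connected by reversals of covered edges \citep{C95}. If $\I(\G)\subseteq\I(\Hh)$, then some sequence of covered edge reversals and edge deletions turns $\G$ into $\Hh$ \citep{C02}. The following consequence is implicit in \citep[Theorem 3]{CM}.

\begin{lemma}
\label{lem:critical}
For any distribution $\Prob$ and any $\G\in\CMC(\Prob)$:
\begin{enumerate}
\item[(a)] deleting an edge of $\G$ leaves a Markovian DAG if and only if its triple holds in $\Prob$;
\item[(b)] $\G\in\Pm(\Prob)$ if and only if no triple critical for $\G$ holds in $\Prob$.
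\end{enumerate}
\end{lemma}
\begin{proof}
(a) The smaller DAG entails the triple of the deleted edge $i\to j$. Conversely, suppose the triple holds, and fix a topological order of $\G$. By contraction, $X_j$ is independent of its other predecessors given its remaining parents. So the smaller DAG satisfies the ordered Markov condition.

(b) If a critical triple holds, apply (a) to the relevant member of $\MEC(\G)$. This gives a Markovian DAG entailing strictly more CIs. Conversely, let $\I(\G)\subsetneq\I(\Hh)\subseteq\I(\Prob)$. The sequence from $\G$ to $\Hh$ contains a deletion, and all its DAGs are Markovian. The triple of the first deleted edge is critical, and it holds by (a).
\end{proof}

\section{Penalty Razors}
\label{sec:razors}

A \textit{weighting} $w$ assigns a real number to each nonempty subset of $\mb v$. It defines the \textit{penalty} of a DAG and the \textit{price} of a triple:
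\[
\pen_w(\G)=\sum_{\mb s\in\PS(\G)}w(\mb s)=\sum_{i\in\mb v}\ \sum_{\mb a\subseteq\Pa(i,\G)}w(\mb a\cup\{i\}),
\qquad w[t]=\sum_{\mb s\in[t]}w(\mb s).
\]
Thus $\pen_w$ is constant on MECs and has the form $\sum_i f_i(\Pa(i,\G))$. Conversely, every function with these two properties is some $\pen_w$, by \citep[Lemma 5]{CHS} and M\"obius inversion. Adding an edge with triple $t$ changes the penalty by $w[t]$, so the third property from the introduction reads as follows.

\begin{definition}
(Parsimony) A weighting $w$ is parsimonious if $w[t]>0$ for every triple $t$.
\end{definition}

\noindent Equivalently, $\mb a\mapsto\sum_{\varnothing\ne\mb s\subseteq\mb a}w(\mb s)$ is strictly supermodular. Individual weights may be negative. Each weighting gives a razor, which we state in Lam's three-part format.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
($w$-minimality) For a weighting $w$ and a distribution $\Prob$,
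\begin{itemize}
\item {[class]} $\W_w(\Prob)$ is the set of minimizers of $\pen_w$ over $\CMC(\Prob)$;
\item {[property]} a DAG is $w$-minimal if it belongs to $\W_w(\Prob)$;
\item {[razor]} the $w$-minimality assumption says that the true DAG belongs to $\W_w(\Prob)$.
\end{itemize}
\end{definition}}}
\medskip

Frugality is the case where $w$ is $1$ on pairs and $0$ elsewhere. For variables with $\mathtt r(j)\ge2$ values, multinomial parameter minimality is the case $w(\mb s)=\prod_{j\in\mb s}(\mathtt r(j)-1)$ \citep[Appendix D]{Lam}. Both weightings are parsimonious.

One further weighting will be needed. The \textit{multiinformation} $\mi(\mb a)$ is the Kullback--Leibler divergence of the law of $\mb X_{\mb a}$ from the product of its univariate marginals. Suppose $\mi(\mb v)<\infty$, as is true of all multinomial and all nonsingular Gaussian distributions. Define $\mu_\Prob$ by $\mi(\mb a)=\sum_{\varnothing\ne\mb s\subseteq\mb a}\mu_\Prob(\mb s)$. For $t=\la i,j\mid\mb k\ra$, inclusion--exclusion gives
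\[
\mu_\Prob[t]=\mi(\mb k\cup\{i,j\})-\mi(\mb k\cup\{i\})-\mi(\mb k\cup\{j\})+\mi(\mb k).
\]
This is the conditional mutual information. It is nonnegative, and it is zero exactly when $t$ holds in $\Prob$ \citep[Chapter 2]{Studeny}.

\section{Logical Hierarchy of Penalty Razors}
\label{sec:hier}

Suppose that $\MEC(\G)$ is the set of minimizers of $\pen_w$ over all DAGs. Then every triple critical for $\G$ has a negative price, since the corresponding deletion must raise the penalty. Our graphical theorem says that all other prices can be kept positive.

\begin{theorem}
\label{thm:sign}
For every DAG $\G$ there is a weighting $w_\G$ such that
\begin{enumerate}
\item[(a)] $w_\G[t]>0$ for every triple $t$ that is not critical for $\G$;
\item[(b)] $\pen_{w_\G}(\G)<\pen_{w_\G}(\Hh)$ for every DAG $\Hh\notin\MEC(\G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:sign}}, where $w_\G$ is given by formula (\ref{eq:w}).
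\end{proof}

The critical triples of a P-minimal DAG all fail in $\Prob$. Their prices can therefore be raised without affecting any comparison between Markovian DAGs. This yields the main result.

\begin{theorem}
\label{thm:main}
For any distribution $\Prob$ of finite multiinformation and any DAG $\G$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\G\in\Pm(\Prob)$;
\item[(b)] $\W_w(\Prob)=\MEC(\G)$ for some parsimonious $w$;
\item[(c)] $\G\in\W_w(\Prob)$ for some parsimonious $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), and put $w=w_\G+L\mu_\Prob$ with $L>0$. Noncritical triples have positive price by \textbf{Theorem \ref{thm:sign}}(a). Critical triples have $\mu_\Prob[t]>0$ by \textbf{Lemma \ref{lem:critical}}(b). Hence $w$ is parsimonious for large $L$.

Any Markovian $\Hh$ can be extended to a complete DAG one edge at a time. By \textbf{Lemma \ref{lem:critical}}(a), each added edge has a triple that holds in $\Prob$. So $\pen_{\mu_\Prob}(\Hh)$ equals the penalty of a complete DAG, which is $\mi(\mb v)$. Thus $\pen_w$ and $\pen_{w_\G}$ differ by a constant on $\CMC(\Prob)$, and \textbf{Theorem \ref{thm:sign}}(b) gives (b).

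Clearly (b) implies (c). If (c) holds and (a) fails, \textbf{Lemma \ref{lem:critical}} lets us delete an edge from a member of $\MEC(\G)$ and remain Markovian. This lowers the penalty, a contradiction.
\end{proof}

Finite multiinformation is used only to repair the prices of triples that fail in $\Prob$. If positive prices are required only of the triples that hold, then $w_\G$ itself proves the theorem for every distribution.

\begin{corollary}
\label{cor:union}
For any distribution $\Prob$ of finite multiinformation, with $w$ ranging over the parsimonious weightings,
\[
\bigcup_w\W_w(\Prob)=\Pm(\Prob)\qquad\text{and}\qquad\bigcap_w\W_w(\Prob)=\CFC(\Prob).
\]
\end{corollary}
\begin{proof}
The first identity is \textbf{Theorem \ref{thm:main}}. Each $\W_w(\Prob)$ is a nonempty union of MECs. So the intersection is $\Pm(\Prob)$ if this is a single MEC, and otherwise it is empty by part (b) of the theorem. \citet{LAR} prove that $\CFC(\Prob)$ has this same description; see also \citep[Theorem 4.2]{Lam}.
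\end{proof}

In particular, a causal claim survives every choice of penalty if and only if it is true in every P-minimal DAG. The latter is the criterion of \textit{inferred causation} in \citep[Chapter 2]{Pearl}, restricted to DAGs without latent variables.

We next ask whether a smaller family of penalties would do. Positive weights are the obvious candidate. They lead to a razor suggested in the closing section of \citep{Lam}, based on set-theoretic minimality of $\PS(\G)$.

\begin{fact}
A Markovian $\G$ is $w$-minimal for some everywhere positive $w$ if and only if no Markovian $\Hh$ has $\PS(\Hh)\subsetneq\PS(\G)$.
\end{fact}
\begin{proof}
Such an $\Hh$ has a smaller penalty under every positive $w$. If there is none, take $w=1$ on $\PS(\G)$ and $w=2^m$ elsewhere.
\end{proof}

\begin{example}
\label{ex:negative}
There are $\Prob$ and $\G\in\Pm(\Prob)$ such that $\G\notin\W_w(\Prob)$ for every nonnegative parsimonious $w$.
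\end{example}
\noindent Take the distribution of \citep[Example 4.6]{Lam}. The DAG $\Hh$ with paths $1\to2\to4$ and $1\to3\to4$ is Markovian, and the two paths cancel. The DAG $\G$ in which $1$ and $4$ are parents of both $2$ and $3$, and $2\to3$, is P-minimal. Abbreviating $\{2,3\}$ to $23$ and so on,
\[
\pen_w(\G)-\pen_w(\Hh)=w(23)+w(123)+w(124)+w(134)+w(1234).
\]
Parsimony gives $w(23)>0$, so $\G$ loses whenever $w\ge0$. In contrast, put $w(12)=w(14)=w(24)=3$ and $w(124)=-2$, with weight $1$ on the other pairs and $0$ elsewhere. Every price is then at least $1$, and the difference above is $-1$.\hfill$\square$

\medskip
An MEC is determined by its parameterizing sets of sizes two and three. One might therefore expect weights on such sets to suffice. In fact no bounded size does.

\begin{example}
\label{ex:order}
For every integer $r\ge1$ there are a positive multinomial $\Prob$ on $m=6r^2+1$ variables and $\G\in\Pm(\Prob)$ with the following property. If $w$ is parsimonious and vanishes on all sets of more than $r+1$ vertices, then $\G\notin\W_w(\Prob)$.
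\end{example}
\noindent See \textbf{Appendix \ref{app:order}}.\hfill$\square$

\medskip
Finally, the weighting in \textbf{Theorem \ref{thm:main}} depends on both $\G$ and $\Prob$. The dependence on $\Prob$ cannot be removed.

\begin{example}
\label{ex:uniform}
There are a DAG $\G$ on five vertices and positive multinomial $\Prob_1,\Prob_2$ with the same ranges such that $\G\in\Pm(\Prob_1)\cap\Pm(\Prob_2)$, but $\G\notin\W_w(\Prob_1)\cap\W_w(\Prob_2)$ for every parsimonious $w$.
\end{example}
\noindent Let $\G$ have parent sets $\Pa(3)=\{1,2\}$, $\Pa(4)=\{1,3\}$ and $\Pa(5)=\{2,3\}$, with $1$ and $2$ parentless. Let
\[
\Hh_1:\ 1\leftarrow4\leftarrow3\to5\to2,\qquad\qquad \Hh_2:\ 4\to1\leftarrow3\to2\leftarrow5.
\]
\textbf{Appendix \ref{app:uniform}} constructs $\Prob_i$ for which $\G$ is P-minimal and $\Hh_i$ is Markovian. Listing parameterizing sets gives
\begin{align*}
\pen_w(\G)-\pen_w(\Hh_1)&=w(13)+w(23)+w(123)+w(134)+w(235),\\
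\pen_w(\G)-\pen_w(\Hh_2)&=w(34)+w(35)+w(123).
\end{align*}
The two lines add up to the sum of the prices of $\la1,3\mid2\ra$, $\la2,3\mid1\ra$, $\la3,4\mid1\ra$ and $\la3,5\mid2\ra$. This sum is positive, so $\G$ loses to $\Hh_1$ or to $\Hh_2$.\hfill$\square$

\medskip
Thus an average of rivals can dominate $\G$ even though each rival, taken alone, is compatible with the P-minimality of $\G$. \textbf{Theorem \ref{thm:main}} shows that such rivals are never all Markovian to one distribution for which $\G$ is P-minimal.

\section{Algorithmic Implications}
\label{sec:alg}

We now pass to scores computed from $n$ i.i.d.\ observations. The distribution $\Prob$ ranges over one of two families: all distributions with given finite ranges, or all nonsingular Gaussians. The usual definition of a \textit{consistent} criterion ranks Markovian DAGs by their number of parameters, and so it presupposes one side of the dilemma. We keep the other standard requirements, in the form used by \citet{CM}.

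\begin{definition}
(Regular criterion) A scoring criterion is regular if
\begin{enumerate}
\item[(a)] it is decomposable: it is a sum of one term per vertex, and that term depends only on the vertex, its parent set and their columns of the data;
\item[(b)] it is score equivalent: it is constant on each MEC;
\end{enumerate}
and if, for each $\Prob$ in the family, the following hold with probability tending to one:
\begin{enumerate}
\item[(c)] every Markovian DAG scores higher than every non-Markovian DAG;
\item[(d)] (local consistency) adding an edge lowers the score if the triple of that edge holds in $\Prob$, and raises it otherwise.
\end{enumerate}
\end{definition}

BIC is regular. By (b)--(d) and \textbf{Lemma \ref{lem:critical}}, all maximizers of a regular criterion are P-minimal with probability tending to one. Say that a criterion \textit{converges to} $\MEC(\G)$ if its set of maximizers equals $\MEC(\G)$ with probability tending to one.

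\textbf{Example \ref{ex:uniform}} rules out a fixed parsimonious penalty that selects $\G$ whenever $\G$ is P-minimal. A decomposable criterion, however, may let the weight of a set depend on the data in that set's columns. This freedom is enough.

\begin{theorem}
\label{thm:score}
For each of the two families and every DAG $\G$, there is a regular criterion $\score_\G$ such that, for every $\Prob$ in the family, $\score_\G$ converges to $\MEC(\G)$ if and only if $\G\in\Pm(\Prob)$.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:score}}.
\end{proof}

An investigator who favors $\G$ can announce $\score_\G$ before seeing any data. Like BIC, this criterion recovers the true MEC under faithfulness. Yet it converges to the favored class on every distribution where any regular criterion does. Consequently, an argument for rejecting a P-minimal DAG must appeal to something beyond regularity, such as predictive accuracy or a prior.

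\section{Discussions}
\label{sec:discuss}

The dilemma between edges and parameters is part of a larger choice, whose options are exactly the P-minimal classes. \textbf{Corollary \ref{cor:union}} also describes two familiar razors in terms of scores. P-minimality keeps what some parsimonious penalty keeps, and faithfulness keeps what all of them keep. These are population and large-sample statements. The weights in (\ref{eq:w}) are very large, and we do not propose $\score_\G$ for practical use.

Three questions remain open. First, \textbf{Example \ref{ex:order}} shows that sets of size $\Omega(\sqrt m)$ may need nonzero weight, and we do not know whether sets of size $o(m)$ always suffice. Second, \textbf{Example \ref{ex:uniform}} invites a characterization of the DAGs that do have one parsimonious penalty serving all distributions. Third, parameterizing sets are also defined for maximal ancestral graphs. Our proof depends on the structure of equivalence classes of DAGs, so an extension to latent variables would need a new argument.

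\appendix

\section{Proof of Theorem \ref{thm:sign}}
\label{app:sign}

Fix $\G$. Its CPDAG has the same skeleton, and an edge is directed in the CPDAG exactly when all members of $\MEC(\G)$ orient it alike. A \textit{component} is a connected component of the undirected part, possibly a single vertex. A \textit{clique} is a nonempty set of pairwise adjacent vertices, not necessarily maximal. We use three standard facts \citep{AMP}.
\begin{enumerate}
\item[(C1)] The components can be ordered so that every directed edge goes from an earlier component to a later one. We fix such an order and relabel the vertices so that earlier components have smaller labels.
\item[(C2)] All vertices of a component $\tau$ have the same parents outside $\tau$. We call this set $\mb b(\tau)$.
\item[(C3)] Each component is chordal. The members of $\MEC(\G)$ are obtained by orienting each component, independently of the others, with no directed cycle and no unshielded collider.
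\end{enumerate}
A chordal graph has such an orientation in which any given clique comes first, in any given order, by maximum cardinality search \citep{TY}. This gives a fourth fact.
\begin{enumerate}
\item[(C4)] If $\mb c\subseteq\tau$ is a clique and $z\in\mb c$, then some member of $\MEC(\G)$ gives $z$ the parent set $\mb b(\tau)\cup(\mb c\setminus\{z\})$. This can be arranged in different components simultaneously.
\end{enumerate}

For nonempty $\mb s$, let $\tau(\mb s)$ be the last component that meets $\mb s$.

\begin{lemma}
\label{lem:sets}
Let $\tau=\tau(\mb s)$. Then $\mb s\in\PS(\G)$ if and only if $\mb s\cap\tau$ is a clique and $\mb s\setminus\tau\subseteq\mb b(\tau)$.
\end{lemma}
\begin{proof}
If $\mb s$ has a head, the head lies in $\tau$ by (C1), so $\mb s\setminus\tau\subseteq\mb b(\tau)$. Two nonadjacent vertices of $\mb s\cap\tau$ would form an unshielded collider with the head, contrary to (C3). Conversely, by acyclicity some vertex of the clique $\mb s\cap\tau$ is a child of all the others. It is the head of $\mb s$ by (C2).
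\end{proof}

Call $\mb s\in\PS(\G)$ \textit{full} if $\mb b(\tau(\mb s))\subseteq\mb s$, and \textit{partial} otherwise. We rank the components by comparing their parent sets lexicographically. Put $\nu(\mb a)=\sum_{i\in\mb a}2^{-i}$, and let $\rho(\tau)$ be the number of components $\sigma$ with $\nu(\mb b(\sigma))\le\nu(\mb b(\tau))$. Then $1\le\rho(\tau)\le m$, and a strictly larger value of $\nu(\mb b(\tau))$ gives a strictly larger $\rho(\tau)$. The \textit{rank} of $\mb s\in\PS(\G)$ is $\rho(\mb s):=\rho(\tau(\mb s))$.

\begin{lemma}
\label{lem:rank}
Let $\tau$ be a component and $\mb b=\mb b(\tau)$.
\begin{enumerate}
\item[(a)] If $\mb s$ is full, $\tau(\mb s)=\tau$ and $\mb s\subseteq\mb s'\in\PS(\G)$, then $\tau(\mb s')=\tau$ or $\rho(\mb s')>\rho(\tau)$.
\item[(b)] If $\mb b\in\PS(\G)$, then $\mb b$ is partial and $\rho(\mb b)>\rho(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
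(a) If $\sigma=\tau(\mb s')$ differs from $\tau$, it is later than $\tau$ and hence disjoint from $\mb s$. By \textbf{Lemma \ref{lem:sets}}, $\mb b\subsetneq\mb s\subseteq\mb b(\sigma)$. So $\nu(\mb b)<\nu(\mb b(\sigma))$.

(b) Let $\sigma=\tau(\mb b)$, which is earlier than $\tau$. By \textbf{Lemma \ref{lem:sets}}, $\mb c=\mb b\cap\sigma$ is a clique and $\mb b\setminus\mb c\subseteq\mb b(\sigma)$. Suppose that $\mb b$ is full, so that $\mb b=\mb b(\sigma)\cup\mb c$. Pick $z\in\mb c$ and $y\in\tau$. By (C4), some member of $\MEC(\G)$ gives $z$ the parents $\mb b\setminus\{z\}$ and gives $y$ the parents $\mb b$. There the edge $z\to y$ is covered and can be reversed. But this edge is directed in the CPDAG, a contradiction.

Hence there is $p\in\mb b(\sigma)\setminus\mb b$. All labels in $\mb c$ exceed $p$, so $\nu(\mb c)<2^{-p}$. Therefore
\[
\nu(\mb b)<\nu(\mb b\setminus\mb c)+2^{-p}\le\nu(\mb b(\sigma)).\qedhere
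\]
\end{proof}

The next two lemmas distinguish the interval of a noncritical triple from the family of sets that a rival DAG omits. In its highest rank, the former has only partial sets, whereas the latter has a full set.

\begin{lemma}
\label{lem:interval}
If $t$ is not critical and $[t]\subseteq\PS(\G)$, then every set of maximum rank in $[t]$ is partial.
\end{lemma}
\begin{proof}
Let $t=\la i,j\mid\mb k\ra$, and suppose that a full set $\mb s\in[t]$ has maximum rank. Put $\tau=\tau(\mb s)$ and $\mb f=\{i,j\}\cup\mb k$. By \textbf{Lemma \ref{lem:rank}}(a) and maximality, $\tau(\mb f)=\tau$. Thus $\mb f=\mb b(\tau)\cup\mb c$ for a clique $\mb c\subseteq\tau$. If $i$ or $j$ were in $\mb c$, then $t$ would be critical by (C4). So $i,j\in\mb b(\tau)$, which gives $\mb b(\tau)\in[t]\subseteq\PS(\G)$. By \textbf{Lemma \ref{lem:rank}}(b), this set has higher rank than $\mb s$, a contradiction.
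\end{proof}

\begin{lemma}
\label{lem:rival}
If $\Hh$ is a DAG with $\PS(\Hh)\subsetneq\PS(\G)$, then some set of maximum rank in $\PS(\G)\setminus\PS(\Hh)$ is full.
\end{lemma}
\begin{proof}
Let $\rho_0$ be that maximum rank, and suppose the statement fails. Then every full set of rank at least $\rho_0$ belongs to $\PS(\Hh)$. We first show, by downward induction on $\rho(\tau)$, that
\begin{equation}
\label{eq:claim}
\mb b(\tau)\subseteq\Pa(y,\Hh)\quad\text{whenever }\rho(\tau)\ge\rho_0\text{ and }y\in\tau.
\end{equation}

Write $\mb b=\mb b(\tau)$. The set $\mb b\cup\{y\}$ is full of rank $\rho(\tau)$, so it has a head $z$ in $\Hh$. We must show that $z=y$. Suppose instead that $z\in\mb b$. Then $y\to z$ is in $\Hh$, and $z$ is also the head of $\mb b$ in $\Hh$. In particular $\mb b\in\PS(\Hh)\subseteq\PS(\G)$. By \textbf{Lemma \ref{lem:rank}}(b), the component $\sigma=\tau(\mb b)$ has $\rho(\sigma)>\rho(\tau)$, and there is $p\in\mb b(\sigma)\setminus\mb b$.

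The induction hypothesis applies to $\sigma$. If $z\notin\sigma$, then $z\in\mb b(\sigma)$ by \textbf{Lemma \ref{lem:sets}}. In $\Hh$, the vertex $z$ would then be both a parent and a child of each vertex of the nonempty set $\mb b\cap\sigma$, which is impossible. So $z\in\sigma$, and $p\to z$ is in $\Hh$. It follows that
\[
\{p,z,y\}\in\PS(\Hh)\subseteq\PS(\G).
\]
Both $p$ and $z$ lie in components earlier than $\tau$. \textbf{Lemma \ref{lem:sets}} now gives $p\in\mb b$, a contradiction. This proves (\ref{eq:claim}).

Take $\mb s\in\PS(\G)\setminus\PS(\Hh)$ of rank $\rho_0$, and put $\tau=\tau(\mb s)$ and $\mb c=\mb s\cap\tau$. The set $\mb b(\tau)\cup\mb c$ is full of rank $\rho_0$, so it has a head in $\Hh$. By (\ref{eq:claim}), this head lies in $\mb c$. Thus $\mb s$ is a subset of $\mb b(\tau)\cup\mb c$ containing its head, and $\mb s\in\PS(\Hh)$. This contradicts the choice of $\mb s$.
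\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:sign}}]
Let $M=2^m$, so that there are fewer than $M$ nonempty sets, and define
\begin{equation}
\label{eq:w}
w_\G(\mb s)=\begin{cases}
\phantom{-}M^{2m+1}&\text{if }\mb s\notin\PS(\G),\\
-M^{2\rho(\mb s)}&\text{if }\mb s\text{ is full},\\
\phantom{-}M^{2\rho(\mb s)-1}&\text{if }\mb s\text{ is partial}.
\end{cases}
\end{equation}

(a) Let $t$ be noncritical. If $[t]\not\subseteq\PS(\G)$, then $w_\G[t]$ has a term $M^{2m+1}$, and each negative term has absolute value at most $M^{2m}$. Otherwise let $\rho_0$ be the maximum rank in $[t]$. By \textbf{Lemma \ref{lem:interval}}, there is a term $M^{2\rho_0-1}$, and each negative term has absolute value at most $M^{2\rho_0-2}$. In both cases the sum is positive.

(b) For $\Hh\notin\MEC(\G)$ we have $\PS(\Hh)\ne\PS(\G)$, and
\[
\pen_{w_\G}(\Hh)-\pen_{w_\G}(\G)=\sum_{\mb s\in\PS(\Hh)\setminus\PS(\G)}M^{2m+1}+\sum_{\mb s\in\PS(\G)\setminus\PS(\Hh)}\bigl(-w_\G(\mb s)\bigr).
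\]
If the first sum is nonempty, it outweighs all negative terms. Otherwise let $\rho_0$ be the maximum rank in the second sum. By \textbf{Lemma \ref{lem:rival}}, there is a term $M^{2\rho_0}$, and each negative term has absolute value at most $M^{2\rho_0-1}$. Again the total is positive.
\end{proof}

\section{Proof of Theorem \ref{thm:score}}
\label{app:score}

Let $\ell(\Hh)$ be the maximized log-likelihood of $\Hh$, with $n>m$ in the Gaussian case. Let $\hat\mu[t]$ be the conditional mutual information of $t$ in the empirical distribution, or in the fitted Gaussian. It depends only on the columns occurring in $t$. We use the following standard facts.
\begin{enumerate}
\item[(L1)] $\ell$ is decomposable and score equivalent, and adding an edge with triple $t$ raises it by $n\hat\mu[t]$.
\item[(L2)] $\hat\mu[t]\to\mu_\Prob[t]$ in probability. If $t$ holds in $\Prob$, then $n\hat\mu[t]=O_p(1)$.\footnote{For Gaussians the last claim is Wilks' theorem. For finite ranges it does not need positivity. Indeed, $\hat\mu[t]$ is the least divergence of the empirical distribution from a distribution satisfying $t$. It is therefore at most the divergence from $\Prob$. So $n\hat\mu[t]$ is at most Pearson's statistic on the support of $\Prob$, which has bounded mean.}
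\end{enumerate}

Call $\mb s$ \textit{flagged} if $\mb s=\{i,j\}\cup\mb k$ for some triple $t=\la i,j\mid\mb k\ra$ that is critical for $\G$ and has $\hat\mu[t]\le n^{-1/2}$. With $w_\G$ and $M$ as in (\ref{eq:w}), define
\[
\hat w(\mb s)=w_\G(\mb s)+M^{2m+1}\,\mb 1\{\mb s\text{ is flagged}\},
\qquad
\score_\G(\Hh)=\ell(\Hh)-\pen_{\hat w}(\Hh)\log n.
\]
The weight $\hat w(\mb s)$ uses only the columns in $\mb s$. Hence $\score_\G$ is decomposable and score equivalent.

Fix $\Prob$. By (L2), with probability tending to one, $\hat\mu[t]\le n^{-1/2}$ is true of exactly those triples that hold in $\Prob$. On this event $\hat w$ equals a nonrandom weighting $w^*\ge w_\G$. Every triple $t$ that holds has $w^*[t]>0$. For noncritical $t$ this is \textbf{Theorem \ref{thm:sign}}(a). For critical $t$, the largest set in $[t]$ is flagged, while $w_\G[t]>-M^{2m+1}$.

On the same event, adding an edge with triple $t$ changes the score by $n\hat\mu[t]-w^*[t]\log n$. In probability, this tends to $-\infty$ if $t$ holds and to $+\infty$ otherwise. This is local consistency.

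Next, extend any $\Hh$ to a complete DAG one edge at a time. By \textbf{Lemma \ref{lem:critical}}(a), all the triples encountered hold if and only if $\Hh$ is Markovian. So the log-likelihood of the complete DAG exceeds $\ell(\Hh)$ by $O_p(1)$ if $\Hh$ is Markovian, and by $cn+o_p(n)$ with $c>0$ otherwise. All penalty terms are $O(\log n)$. Hence Markovian DAGs outscore the others with probability tending to one, and $\score_\G$ is regular.

If $\G\in\Pm(\Prob)$, then no critical triple holds, so $w^*=w_\G$. For each Markovian $\Hh\notin\MEC(\G)$ we get
\[
\score_\G(\G)-\score_\G(\Hh)=\bigl(\pen_{w_\G}(\Hh)-\pen_{w_\G}(\G)\bigr)\log n+O_p(1).
\]
This tends to $+\infty$ by \textbf{Theorem \ref{thm:sign}}(b), so $\score_\G$ converges to $\MEC(\G)$. If $\G\notin\Pm(\Prob)$, then no regular criterion converges to $\MEC(\G)$, as noted in \textbf{Section \ref{sec:alg}}.\hfill$\square$

\section{Constructing the Examples}

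Both constructions use the fact that every DAG is faithful to some positive distribution of binary variables \citep{Meek}.

\subsection{Example \ref{ex:order}}
\label{app:order}

Let $d=3r^2$. Split $\mb v$ into a vertex $y$ and two groups $\mb c_1,\mb c_2$ of size $d$. Let $\G$ consist of a complete DAG on each group, together with an edge into $y$ from every other vertex.

Take a positive mass function $q$ on $\{\pm1\}^d$ in which no triple holds, and take $0<\varepsilon<\frac12\min q$. Put $X_y=(Y_1,Y_2)$. Under $\Prob$, let $(\mb X_{\mb c_1},Y_1)$ and $(\mb X_{\mb c_2},Y_2)$ be independent, each with mass function
\[
(x,u)\longmapsto \tfrac12q(x)+\varepsilon\,u\,x_1x_2\cdots x_d,\qquad x\in\{\pm1\}^d,\ u\in\{\pm1\}.
\]
The two groups are independent, so $\G$ is Markovian.

Every edge into $y$ belongs to an unshielded collider. A critical triple therefore either lies within one group or has the form $\la z,y\mid\mb v\setminus\{z,y\}\ra$. Triples of the first kind fail because each group has law $q$. Triples of the second kind fail because
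\[
\Prob(Y_i=1\mid\mb X_{\mb c_i}=x)-\tfrac12=\varepsilon\,x_1\cdots x_d/q(x)
\]
changes sign when any one coordinate is flipped. Thus $\G\in\Pm(\Prob)$.

For $z_1\in\mb c_1$ and $z_2\in\mb c_2$, let $\Hh_{z_1z_2}$ have a complete DAG on each $\mb c_i$ with $z_i$ last, together with the two edges $y\to z_1$ and $y\to z_2$. Summing out $X_{z_i}$ cancels the term in $\varepsilon$, so $Y_i$ is independent of $\mb X_{\mb c_i\setminus\{z_i\}}$. It follows that $\Prob$ factorizes according to $\Hh_{z_1z_2}$. We show that one of these Markovian DAGs has a smaller penalty than $\G$.

Let $w$ be as in the statement. For $\mb a\subseteq\mb c_1\cup\mb c_2$, put
\[
g(\mb a)=\sum_{\varnothing\ne\mb s\subseteq\mb a}w(\mb s\cup\{y\}).
\]
For $z\notin\mb a$, the increment $g(\mb a\cup\{z\})-g(\mb a)$ is the price of $\la z,y\mid\mb a\ra$. So $g$ is strictly increasing, and $g(\varnothing)=0$. The parameterizing sets that avoid $y$ are the same in $\G$ and $\Hh_{z_1z_2}$. Hence
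\begin{equation}
\label{eq:gap}
\pen_w(\G)-\pen_w(\Hh_{z_1z_2})=g(\mb c_1\cup\mb c_2)-\sum_{i=1}^2\bigl(g(\mb c_i)-g(\mb c_i\setminus\{z_i\})\bigr).
\end{equation}

We bound the average of the last sum by the symmetrization argument of \citet{MP} and \citet{NS}. The average of $g$ over the $j$-element subsets of $\mb c_i$ is
\[
f_i(j)=\sum_{\mb s\subseteq\mb c_i,\ 1\le|\mb s|\le r}w(\mb s\cup\{y\})\binom{j}{|\mb s|}\Big/\binom{d}{|\mb s|}.
\]
This is a polynomial in $j$ of degree at most $r$, and its values at $0,1,\dots,d$ lie in $[0,g(\mb c_i)]$. Let $D_i$ be the maximum of $|f_i'|$ on $[0,d]$. On that interval $f_i$ takes values in $[-D_i/2,\ g(\mb c_i)+D_i/2]$.

Markov's inequality for polynomials states that if a polynomial of degree at most $r$ maps $[0,d]$ into an interval of length $R$, then its derivative on $[0,d]$ is at most $r^2R/d$ in absolute value. Thus $D_i\le(g(\mb c_i)+D_i)/3$, and so
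\[
f_i(d)-f_i(d-1)\le D_i\le \tfrac12\,g(\mb c_i).
\]
The average of (\ref{eq:gap}) over $z_1$ and $z_2$ is therefore at least
\[
g(\mb c_1\cup\mb c_2)-\tfrac12g(\mb c_1)-\tfrac12g(\mb c_2)>0.
\]
Hence $\G\notin\W_w(\Prob)$.\hfill$\square$

\subsection{Example \ref{ex:uniform}}
\label{app:uniform}

Let $A,B,X_1,X_2,X_4,X_5$ be binary, and put $X_3=(A,B)$. Let $(A,X_1,X_4)$ and $(B,X_2,X_5)$ be independent with the same positive law. For $\Prob_1$, choose this law faithful to $A\to X_4\to X_1$. For $\Prob_2$, choose it faithful to $A\to X_1\leftarrow X_4$. Then $\Hh_i\in\CMC(\Prob_i)$. Both distributions factorize as
\[
p(x_1)\,p(x_2)\,\bigl[p(a\mid x_1)\,p(b\mid x_2)\bigr]\,p(x_4\mid x_1,a)\,p(x_5\mid x_2,b),
\]
so $\G$ is Markovian to both.

The DAG $\G$ has no covered edge and is therefore alone in its MEC. Its critical triples are $\la1,3\mid2\ra$, $\la1,4\mid3\ra$, $\la3,4\mid1\ra$ and their images under the symmetry $1\leftrightarrow2$, $4\leftrightarrow5$. The three listed triples would require, respectively, that $X_1$ and $A$ be independent, that $X_1$ and $X_4$ be independent given $A$, and that $A$ and $X_4$ be independent given $X_1$. Neither three-vertex DAG entails any of these, so all fail by faithfulness. By symmetry and \textbf{Lemma \ref{lem:critical}}(b), $\G\in\Pm(\Prob_1)\cap\Pm(\Prob_2)$.\hfill$\square$

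\end{document}
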